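\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Exact recovery from finite samples: A short proof that\\ causal representations can be learned with few environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

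\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample guarantees of Lee, Jin and Aragam for learning linear causal representations from logarithmically many unknown, multi-node interventions. Their analysis follows sampling error through column spaces, products of projections, an estimated decoder and its pseudoinverse. We show that, with high probability, none of these objects has any sampling error. The intervention targets and the decoder are therefore recovered \emph{exactly}. The latent graph then comes from a pair of nearly diagonal matrices, which we handle with the intermediate value theorem. The only probabilistic input is a standard bound for sample covariances. The resulting condition on the edge weights is explicit in the separation of the noise variance ratios, and a two-point lower bound shows that this dependence cannot be improved in general.
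\end{abstract}

\section{Introduction}

Causal representation learning (CRL) asks for the latent variables behind high-dimensional observations, together with the causal relations among them \citep{scholkopf}. Most of its theory concerns identifiability, and so presumes that distributions are known exactly. A finite-sample theory looks harder, because the latent variables must be estimated before their graph can be, and errors made in the first stage are passed on to the second.

\citet{lja} developed such a theory for the linear model
\begin{align}\label{eq:model}
X=BZ,\qquad Z=A^TZ+\nu,\qquad B\in\R^{p\times d},\quad A\in\R^{d\times d}.
\end{align}
Only $X$ is observed. The matrix $B$ is the decoder, and $A$ carries the edge weights of a directed acyclic graph (DAG) $\gr$. Their main theorem says that $n$ samples from $O(\log d)$ environments with unknown targets suffice to estimate $B$ at a parametric rate, and to recover $\gr$ once its edge weights are of order $\sqrt{d^2\log(pn)/n}$. Their analysis bounds the perturbation of the column spaces of the sample covariances, then of products of the associated projections, then of the estimated decoder, and finally of the pseudoinverse and inverse square root that enter a generalized eigenvalue problem. This raises a question: \emph{How much of this perturbation analysis is needed?}

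We show that one elementary eigenvector estimate is enough. The proof rests on two observations.
\begin{enumerate}
\item Every sample from \eqref{eq:model} lies in the column space of its population covariance. Once the samples span this space, the sample and population column spaces are equal. The estimators of the targets and of the columns of $B$ use only these spaces, so they make no error.
\item With $B$ known up to scale, a change of basis turns the empirical eigenvalue problem into the one for the sample covariances of the noise $\nu$. These matrices are nearly diagonal. A sign change of a determinant locates each eigenvalue, and the eigenvalue equation then locates its eigenvector.
\end{enumerate}
We keep the estimators and assumptions of \citet{lja} and use none of their lemmas. We also need no Davis--Kahan, Wedin or Weyl bound. The conclusions are stronger than the original ones: the decoder error is zero, and the graph bound has no factor for the conditioning of $B$ or the degree of $\gr$ once the tails and the eigenvalues of $\cov(Z)$ are fixed. The original statement leaves its constants unspecified. Remark~\ref{rem:reading} records what they must depend on for the statement to be true. Complete proofs are in the appendices.

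\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$. The vectors $b_j$ and $e_j$ are the $j$-th columns of $B$ and of the identity. For a matrix $M$, $\col(M)$ is its column space, $P_M$ is the orthogonal projector onto that space, and $M^\dagger$ is its pseudoinverse. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the positive semidefinite order. For a scalar, $\norm{Y}_{\psi_2}=\inf\{s>0:\E e^{Y^2/s^2}\le2\}$; for a vector, it is the supremum of $\norm{u^TY}_{\psi_2}$ over unit vectors $u$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants.

\subsection{Related work}

The problem comes from CRL, and the tools come from covariance estimation.

\subsubsection{Causal representation learning}

The closest work is \citet{lja}. The model, the idea of intersecting column spaces across environments, and the three-stage estimator are theirs. The version of their paper that we consulted describes the analysis without printing the proofs, so our comparisons refer to that description. We know of no other proof of their theorem.

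Logarithmic designs for observed variables go back to \citet{eberhardt} and \citet{hyttinen}. Under linear mixing, identifiability is studied by \citet{squires} for single-node interventions, and by \citet{bing} and \citet{varici} for multi-node interventions. In particular, \citet{bing} exploit latent coordinates whose variance vanishes under intervention. \citet{acarturk} give sample complexity bounds for single-node interventions. A recent preprint \citep{logint} obtains identifiability from logarithmic designs under nonlinear mixing, using paired observations. Our rule for ordering eigenvectors is the one used in LiNGAM \citep{shimizu}.

\subsubsection{Covariance estimation and spectral methods}

That a sample covariance attains the population rank after finitely many samples is classical; see, for example, \citet{eaton}. Separating sources by the generalized eigenvectors of two covariances is also standard \citep{parra}. The concentration inequality we use is due to \citet{kl}, in the explicit form given by \citet{zhiv}. The idea of weighting a perturbation on both sides by inverse square roots of eigenvalue gaps comes from relative perturbation theory \citep{mas,wahl}. We prove the special case we need directly. The telescoping argument for Lemma~\ref{lem:gap} is familiar from the theory of alternating projections \citep{badea}.

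\section{Model}

We first describe the environments and the assumptions on them, and then state what they identify.

\subsection{Model}

Throughout, $d\ge2$ and $B$ has full column rank. The DAG $\gr$ has an edge $i\to j$ exactly when $A_{ij}\neq0$, and we put $U:=I-A$. Environment $k\in\{0,\dots,K\}$ has an unknown target set $I(k)\subseteq[d]$, with complement $S(k)$. It is observed under two noise regimes $\ell=1,2$:
\begin{align}\label{eq:env}
Z^{(k),\ell}=[A^{(k)}]^TZ^{(k),\ell}+\nu^{(k),\ell},\qquad X^{(k),\ell}=BZ^{(k),\ell}.
\end{align}
Here $A^{(k)}$ is $A$ with the columns in $I(k)$ set to zero. The coordinates of $\nu^{(k),\ell}$ are independent and centered, with zero variance on $I(k)$ and positive variance on $S(k)$. The covariances of $X^{(k),\ell}$ and $Z^{(k),\ell}$ are $\Sigma_X^{(k),\ell}$ and $\Sigma_Z^{(k),\ell}$. We also write
\[
\Omega_\ell:=\cov(\nu^{(0),\ell})=\diag(\sigma_{1,\ell},\dots,\sigma_{d,\ell}),\qquad \theta_j:=\sigma_{j,1}/\sigma_{j,2}.
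\]
The first two assumptions of \citet{lja} are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} (a) $K\lesssim\log d$; (b) $I(0)=\emptyset$; (c) for each ordered pair $i\ne j$, some $k\in[K]$ has $i\in S(k)$ and $j\in I(k)$.
\item\label{A2} The variance ratios are distinct, that is, $\delta:=\min_{i\ne j}|\theta_i-\theta_j|>0$.
\end{enumerate}

\subsection{Identifiability}

The population version of our argument recovers Theorem~2.1 of \citet{lja}.

\begin{thm}[Identifiability]\label{thm:id}
Under \ref{A1} and \ref{A2}, the covariances $\Sigma_X^{(k),\ell}$ determine the targets, the decoder, the map from $X$ to $Z$, and the graph, up to a common relabelling and a rescaling of the latent variables.
\end{thm}

Relabelling the latent variables or changing their signs affects neither the law of the data nor any assumption. Whenever we compare estimates with the truth, we therefore choose the labels and signs of the true model to match the columns of the estimated decoder.

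\section{Estimation}\label{sec:pop}

This section goes through the three stages of the procedure with population covariances as input.

\subsection{Reconstructing intervention targets}

Let $V_k:=\spn\{b_j:j\in S(k)\}$, and let $\kappa_j:=\{k\in[K]:j\in S(k)\}$ list the environments that leave node $j$ alone. For nonempty $T\subseteq[K]$, put
\[
V_T:=\bigcap_{k\in T}V_k,\qquad g(T):=\dim V_T.
\]

\begin{lemma}\label{lem:spaces}
We have $\col(\Sigma_X^{(k),\ell})=V_k$ and $V_T=\spn\{b_j:T\subseteq\kappa_j\}$. Under \ref{A1}(c), the sets $\kappa_1,\dots,\kappa_d$ are distinct, they are exactly the inclusion-maximal sets $T$ with $g(T)>0$, and $V_{\kappa_j}=\spn\{b_j\}$.
\end{lemma}

The targets are thus read off from the maximal sets, through $I(k)=\{j:k\notin\kappa_j\}$. Under \ref{A1}(a), there are only $d^{O(1)}$ sets $T$ to examine.

\subsection{Recovering the decoder}

Choosing a nonzero vector from each line $V_{\kappa_j}$ gives a matrix $BD$, where $D$ is diagonal and invertible. The recovered representation is $\wh Z:=(BD)^\dagger X=D^{-1}Z$.

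\subsection{Learning the latent causal graph}

In the observational environment, \eqref{eq:env} gives the identity
\begin{align}\label{eq:basis}
(DU)^T\wh Z=U^TZ=\nu .
\end{align}
Hence $t=DUv$ solves $\cov(\wh Z^{(0),1})\,t=\theta\cov(\wh Z^{(0),2})\,t$ if and only if $\Omega_1v=\theta\Omega_2v$. Under \ref{A2}, the generalized eigenvectors are therefore the columns of $DU$, up to scale and order. The matrix $DU$ has the zero pattern of $I-A$, and acyclicity fixes the order of its columns.

\begin{lemma}\label{lem:order}
The identity is the only permutation of the columns of $U$ that leaves no zero on the diagonal.
\end{lemma}

Since \eqref{eq:basis} holds for every individual sample, the same change of basis applies to sample covariances.

\section{Statistical guarantees}

We now run the procedure on data. After defining the estimators and stating the main result, we give the three lemmas behind it and then the explicit bounds that they yield.

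\subsection{Estimators}

For $0\le k\le K$ and $\ell=1,2$, we observe $n_{k,\ell}$ independent copies of $X^{(k),\ell}$. The average of their outer products is $\wh\Sigma_X^{(k),\ell}$. Let $n$ be the total sample size and $N:=\min_{k,\ell}n_{k,\ell}$. The samples are \emph{balanced} if $n_{k,\ell}\asymp n/K$.

As in \citet{lja}, we assume $\norm{X^{(k),\ell}}_{\psi_2}\le C_{\psi_2}$. Let $\lambda^+$ and $\lambda^-$ be the largest and smallest nonzero eigenvalues among all the $\Sigma_X^{(k),\ell}$, and put
\[
\chi:=\frac{\lambda^+}{\lambda^-},\qquad L:=\frac{C_{\psi_2}^2}{\lambda^+},\qquad 1-\rho^*:=\frac{\lambda_{\min}(B^TB)}{\lambda_{\max}(B^TB)},\qquad r:=\max_{k\in[K]}|S(k)|.
\]
Let $\psi$ and $\mu$ be the smallest numbers in $[1,\infty)$ such that, for all $u$, $k$ and $\ell$,
\begin{align}\label{eq:psimu}
\norm{u^TX^{(k),\ell}}_{\psi_2}^2\le\psi\,u^T\Sigma_X^{(k),\ell}u,
\qquad \mu^{-1}I\preceq\Sigma_Z^{(0),\ell}\preceq\mu I .
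\end{align}
Replacing $u$ by its projection onto $V_k$ shows that $\psi\le C_{\psi_2}^2/\lambda^-=L\chi$. We say that $\Sigma_Z$ has \emph{bounded eigenvalues} if $\mu\lesssim1$. Finally, $a_{\min}$ is the smallest absolute edge weight, taken to be $1$ if there are no edges.

The estimators below are those of \citet{lja}. Their description leaves open the scale of the columns of $\wh B$ and the scale and order of the eigenvectors, and we fix these choices.

\paragraph{Intervention targets.}
For $T=\{k_1<\dots<k_m\}$, let
\[
\wh Q(T):=\wh\Pi\,\wh\Pi^T,\qquad \wh\Pi:=P_{\wh\Sigma_X^{(k_1),1}}\cdots P_{\wh\Sigma_X^{(k_m),1}},
\]
and define $Q(T)$ in the same way from the population covariances. Let $\wh g_\rho(T)$ count the eigenvalues of $\wh Q(T)$ that are at least $\rho$. The sets $\wh\kappa_j$ are the maximal $T$ with $\wh g_\rho(T)>0$, and $\wh I(k):=\{j:k\notin\wh\kappa_j\}$.

\paragraph{Decoder matrix and representations.}
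The $j$-th column of $\wh B$ spans $\bigcap_{k\in\wh\kappa_j}\col(\wh\Sigma_X^{(k),1})$, and $\wh Z:=\wh B^\dagger X$. We scale the columns so that each coordinate of $\wh Z^{(0),2}$ has sample second moment one.

\paragraph{Latent causal graph.}
Let $\wh\Sigma_\ell:=\wh B^\dagger\wh\Sigma_X^{(0),\ell}(\wh B^\dagger)^T$. Collect the unit-length generalized eigenvectors of $\wh\Sigma_1t=\theta\wh\Sigma_2t$ as the columns of a matrix. Set the entries of absolute value at most $\alpha$ to zero, and order the columns so that the diagonal has no zero. The remaining off-diagonal entries are the edges of $\wh\gr_\alpha$. If any step is undefined, the output is arbitrary.

\paragraph{Main result.}
The last assumption of \citet{lja} relates the conditioning of $B$ to the sample size.
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{A3} $1-\rho^*\gtrsim\big(\chi^2\,dr\log(pn)/n\big)^{1/3}$.
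\end{enumerate}
In the next theorem, hidden constants depend only on $\mu$, $L$, and the constants in \ref{A1}(a), in the balance condition and in the bound on $1-\rho$. As usual, the constants in \ref{A3}, in $\alpha$, and then in the condition on $a_{\min}$ are taken sufficiently large.

\begin{thm}\label{thm:main}
Assume \ref{A1}--\ref{A3}, bounded eigenvalues for $\Sigma_Z$, and balanced samples. Let $0\le1-\rho\lesssim\chi\sqrt{r\log(pn)/n}$. Then, with probability greater than $1-1/(pn)$,
\[
\wh I(k)=I(k)\ \text{ for all }k\in[K],\qquad \inf_{\mathrm{diagonal}\ D\succ0}\norm{\wh B-BD}_F=0 .
\]
On the same event, $\wh\gr_\alpha=\gr$ for $\alpha\asymp R$, provided that $a_{\min}\gtrsim R$. Here
\[
R:=\Gamma\cdot\frac{\chi^3}{1-\rho^*}\sqrt{\frac{d^2\log(pn)}{n}}\qquad\text{for any }\ \Gamma\ge\frac{\sqrt K}{d\,\delta}.
\]
If $\psi\lesssim1$, the factor $\chi^3/(1-\rho^*)$ may be omitted from $R$.
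\end{thm}

Since $\sqrt K\lesssim d$, one may take $\Gamma\asymp1/\delta$, a constant determined by \ref{A2}. With this choice, Theorem~\ref{thm:main} gives the main theorem of \citet[Theorem~4.1]{lja} and its detailed forms (their Theorems~4.5--4.7), with zero in place of the bound on the decoder error. The smallest admissible $\Gamma$ saves a further factor of $d/\sqrt K$. This matters when $d$ grows, because bounded eigenvalues force $\delta\lesssim1/d$.

\subsection{A key tool: Relative covariance bounds}

The whole argument takes place on one event. For the analysis, number the nodes so that $\theta_1<\dots<\theta_d$, and let $\wh\Omega_\ell$ be the sample second moment matrix of the unobserved noise $\nu^{(0),\ell}$. Put
\[
W_j:=\diag\big((1+|i-j|)^{-1/2}\big)_{i\in[d]},\qquad \tau:=\log\big(4(K+d)pn\big),\qquad \varepsilon:=45\psi\sqrt{\tau/N}.
\]

\begin{lemma}\label{lem:event}
Assume \ref{A1}(b) and
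\begin{align}\label{eq:N}
N\ge1600\,\psi^2(4d+\tau).
\end{align}
Then the event $\mathcal E$ that, for all $k$, $\ell$ and $j$,
\begin{gather}
\tfrac12\Sigma_X^{(k),\ell}\preceq\wh\Sigma_X^{(k),\ell}\preceq\tfrac32\Sigma_X^{(k),\ell},\label{eq:sandwich}\\
\norm{W_j(\wh\Omega_\ell-\Omega_\ell)W_j}\le\mu\varepsilon,\label{eq:weighted}
\end{gather}
has probability greater than $1-1/(pn)$.
\end{lemma}

Matrices related by \eqref{eq:sandwich} have the same kernel, and hence the same column space. On $\mathcal E$, therefore,
\begin{align}\label{eq:exact}
\col(\wh\Sigma_X^{(k),\ell})=V_k\quad\text{and}\quad\wh Q(T)=Q(T)\qquad\text{for all }k,\ \ell,\ T.
\end{align}
This identity replaces the perturbation analysis of the first two stages, and it allows the choice $\rho=1$. To cover thresholds $\rho<1$ as well, we use a fact about the population matrices.

\begin{lemma}\label{lem:gap}
$Q(T)$ is the identity on $V_T$, and its eigenvalues on $V_T^\perp$ are at most $1-(1-\rho^*)/K$.
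\end{lemma}

The next lemma is the only perturbation estimate in the proof.

\begin{lemma}\label{lem:eig}
Assume \ref{A2} and \eqref{eq:weighted}, and suppose that $\eta:=24\mu^4\varepsilon/\delta\le1$. Then $\wh\Omega_1v=\theta\wh\Omega_2v$ has exactly $d$ eigenvalues. Their eigenspaces are lines, spanned by vectors $v_1,\dots,v_d$ with $(v_j)_j=1$ and $\norm{v_j-e_j}\le\eta$.
\end{lemma}

\begin{remark}
The weights serve only to give the sharp dependence on $d$. With $W_j=I$, the same proofs need just the textbook bound for isotropic vectors \citep[Theorem~4.6.1]{vershynin} and give $\varepsilon\asymp\psi\sqrt{(d+\tau)/N}$. This already suffices for Theorem~\ref{thm:main} with $\Gamma\asymp1/\delta$.
\end{remark}

\subsection{Finite-sample rates}

Theorem~\ref{thm:main} is a special case of the next two results. They require neither \ref{A1}(a), nor \ref{A3}, nor balanced samples, and they allow $\mu$ to grow. We have not optimized the numerical constants.

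\begin{thm}[Exact recovery of targets and decoder]\label{thm:dec}
Assume \ref{A1}(b,c) and \eqref{eq:N}, and let $0\le1-\rho<(1-\rho^*)/K$. On $\mathcal E$, we have $\wh g_\rho=g$, $\wh I(k)=I(k)$ for all $k$, and $\wh B=BD$ for a diagonal matrix $D\succ0$.
\end{thm}

\begin{thm}[Recovery of the latent graph]\label{thm:graph}
Assume also \ref{A2}. On $\mathcal E$, we have $\wh\gr_\alpha=\gr$ for every $\alpha$ with
\begin{align}\label{eq:window}
\frac{2160\,\mu^7\psi}{\delta}\sqrt{\frac{\tau}{N}}\ \le\ \alpha\ \le\ \frac{\min(1,a_{\min})}{8\mu^2}.
\end{align}
\end{thm}

For bounded $\mu$ and $\psi$ and $K\lesssim\log d$, edge weights of order $\delta^{-1}\sqrt{\log(pn)/N}$ are thus enough. The next result, which is not used in the proof of Theorem~\ref{thm:main}, shows that this order is necessary in the regime $a_{\min}\le\delta$.

\begin{prop}[Lower bound]\label{prop:lower}
Let $p\ge d\ge2$, $0<w\le\delta\le1/d$, $K=2\lceil\log_2d\rceil$, and $n_{k,\ell}=N$ for all $k,\ell$. There are two Gaussian models with the same decoder and targets, whose graphs are the single edges $1\to2$ and $2\to1$ of weight $w$, with the following properties. Both satisfy \ref{A1} and \ref{A2} with gap $\delta$, both have $\rho^*=0$, and their $\mu,\psi,\chi,L$ are bounded by an absolute constant. If an estimator recovers the graph with probability at least $1-1/(pn)$ in both models, even when given the decoder and targets, then
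\[
w\ \ge\ \frac1\delta\sqrt{\frac{2\log(pn/4)}{3N}} .
\]
\end{prop}

\begin{remark}\label{rem:reading}
Three conventions must be understood in the statements of \citet{lja}. If any one is dropped, no estimator has the stated guarantee.
\begin{enumerate}[label=(\roman*)]
\item \emph{The constants for the graph depend on $\delta$.} Fix $p$ and $d$, and take $w=\delta=n^{-1/4}$ in Proposition~\ref{prop:lower}. For large $n$, \ref{A3} holds and $a_{\min}\gg\sqrt{d^2\log(pn)/n}$, yet the guarantee fails. More generally, since $N\asymp n/K$, the proposition shows that the factor $\sqrt K/(d\delta)$ in Theorem~\ref{thm:main} has the right order.
\item \emph{Small weights do not help.} The condition on $a_{\min}$ in their Theorem~4.7 has an extra factor $a_{\max}\sqrt{m_{\deg}}$, formed from the largest weight and the largest in-degree. It must be read as $\max(1,a_{\max}\sqrt{m_{\deg}})$, and their condition then implies ours. Otherwise, for a single edge, the condition would not involve the weight at all, which contradicts Proposition~\ref{prop:lower} as $w\to0$.
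\item \emph{The sub-Gaussian constant is measured against the scale of $X$}, as it is in $L$. To see why, let $B=sI$, and let each noise coordinate of variance $\sigma$ equal $\pm\sqrt\sigma/s$ with probability $s^2/2$ each, and $0$ otherwise. As $s\to0$, $\norm{X}_{\psi_2}$ stays bounded and $\Sigma_Z$, $\chi$, $\rho^*$, $\delta$ do not change. But for fixed $n$, all samples vanish with probability tending to one.
\end{enumerate}
\end{remark}

\section{Discussion}

In the model of \citet{lja}, the targets and the decoder are determined by subspaces that finitely many samples reveal exactly. Statistical error enters only in the last stage, where it is the same as if the latent variables had been observed up to scale. Keeping these two facts apart is what shortens the proof. It also shows that the edge weights and the gap $\delta$ govern the difficulty of recovering the graph.

Exact recovery relies on two features of the model: $X=BZ$ has no measurement noise, and an intervention removes all the variance of its targets. If either is relaxed, the subspaces $V_k$ must be estimated, and a perturbation analysis of the kind described by \citet{lja} becomes relevant again. We make no claim about that setting.

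\appendix

\section{Proofs of the population results}

\begin{proof}[Proof of Lemma~\ref{lem:spaces}]
By \eqref{eq:env}, the coordinates of $Z^{(k),\ell}$ in $I(k)$ vanish. Its covariance has rank $|S(k)|$, because $I-A^{(k)}$ is invertible. So the $S(k)\times S(k)$ block of this covariance is positive definite, and $\col(\Sigma_X^{(k),\ell})=V_k$. Since the $b_j$ are linearly independent, $V_T$ is spanned by those $b_j$ with $j\in S(k)$ for all $k\in T$, that is, with $T\subseteq\kappa_j$. Thus $g(T)>0$ exactly when $T$ lies in some $\kappa_j$. Condition \ref{A1}(c) says that $\kappa_i\not\subseteq\kappa_j$ for $i\neq j$. Hence the $\kappa_j$ are nonempty and distinct, they are the maximal such sets, and $V_{\kappa_j}=\spn\{b_j\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
If $U_{i,\pi(i)}\ne0$ for all $i$, then any nontrivial cycle of the permutation $\pi$ is a directed cycle of $\gr$. There is no such cycle.
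\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Lemma~\ref{lem:spaces} gives the targets and $BD$, and hence $D^{-1}Z$. By \eqref{eq:basis} and \ref{A2}, we obtain the columns of $DU$ up to scale and order. Lemma~\ref{lem:order} fixes the order, and the zero pattern gives $\gr$.
\end{proof}

\section{Proofs of the finite-sample results}

We first record three consequences of the eigenvalue bounds in \eqref{eq:psimu}:
\begin{align}\label{eq:basic}
\mu^{-1}\le\sigma_{j,\ell}\le\mu,\qquad \mu^{-1}\norm v\le\norm{Uv}\le\mu\norm v,\qquad \max(\theta_j,\delta)\le\mu^2 .
\end{align}
Indeed, $\Omega_\ell=U^T\Sigma_Z^{(0),\ell}U$ and $\norm{Ue_j}\ge1$ give $\sigma_{j,\ell}\ge\mu^{-1}$. Since $\nu_j$ is independent of the parents of $j$, we have $\sigma_{j,\ell}\le\var(Z_j^{(0),\ell})\le\mu$. The second claim now follows from $v^T\Omega_\ell v=(Uv)^T\Sigma_Z^{(0),\ell}(Uv)$, and the third follows from the first.

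We use the following bound for sample covariances \citep[Theorem~1 and Example~1]{zhiv}. Let $Y$ be a centered random vector whose covariance $\Sigma$ has $\norm\Sigma=1$, and suppose that $\norm{u^TY}_{\psi_2}^2\le\psi\,u^T\Sigma u$ for all $u$, where $\psi\ge1$. For $\tau>0$ and $m\ge4\tr\Sigma+\tau$ independent copies $Y_i$, with probability at least $1-e^{-\tau}$,
\begin{align}\label{eq:conc}
\Big\Vert\frac1m\sum_{i=1}^mY_iY_i^T-\Sigma\Big\Vert\le20\psi\sqrt{\frac{4\tr\Sigma+\tau}{m}} .
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
We apply \eqref{eq:conc} to linear images of the $X^{(k),\ell}$, which inherit the tail bound in \eqref{eq:psimu}. Each has covariance of trace at most $d$, so \eqref{eq:N} supplies enough samples.

First fix $k$ and $\ell$, and write $X=X^{(k),\ell}$ and $\Sigma_X=\Sigma_X^{(k),\ell}$. We may assume $\Sigma_X\ne0$. Take $Y=(\Sigma_X^\dagger)^{1/2}X$, whose covariance is the projector onto $V_k$. By \eqref{eq:N}, the right side of \eqref{eq:conc} is at most $1/2$. Since $X=\Sigma_X^{1/2}Y$ almost surely, multiplying by $\Sigma_X^{1/2}$ on both sides gives \eqref{eq:sandwich}.

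Next take $Y=W_j\Omega_\ell^{-1/2}\nu^{(0),\ell}$, where $\nu^{(0),\ell}=U^TB^\dagger X^{(0),\ell}$. Its covariance $W_j^2$ has norm $1$ and trace at most $1+2\log d\le\tau$. So the right side of \eqref{eq:conc} is at most $20\psi\sqrt{5\tau/N}\le\varepsilon$. Multiplying on both sides by $\Omega_\ell^{1/2}$, which commutes with $W_j$ and has norm at most $\sqrt\mu$, gives \eqref{eq:weighted}.

The total failure probability is at most $(2K+2+2d)e^{-\tau}<1/(pn)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $T=\{k_1<\dots<k_m\}$, and let $P_i$ project onto $V_{k_i}$. Each $P_i$ fixes $V_T$ pointwise and preserves $V_T^\perp$, and so does $Q(T)$. Take a unit vector $x_0\in V_T^\perp$, and put $x_i:=P_ix_{i-1}$ and $q:=x_0^TQ(T)x_0=\norm{x_m}^2$. By Pythagoras, $\sum_{i=1}^m\norm{x_i-x_{i-1}}^2=1-q$.

Write $x_i=Bz_i$ for $i\ge1$. Let $z$ agree with $z_m$ on $J:=\bigcup_{k\in T}I(k)$ and vanish elsewhere. Each coordinate in $J$ is zero in some $z_i$. Telescoping from that index and applying Cauchy--Schwarz coordinatewise gives
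\[
\norm z^2\le(m-1)\sum_{i=2}^m\norm{z_i-z_{i-1}}^2\le\frac{(m-1)(1-q)}{\lambda_{\min}(B^TB)} .
\]
Since $x_m\in V_T^\perp$ and $Bz-x_m\in V_T$, we also have $q\le\norm{Bz}^2\le\lambda_{\max}(B^TB)\norm z^2$. Hence $(1-\rho^*)q\le(m-1)(1-q)$. Adding $(1-\rho^*)(1-q)\le1-q$ yields $1-\rho^*\le m(1-q)\le K(1-q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Fix $j$ and put $c:=\delta/(4\mu)$. For $\theta$ in the interval $|\theta-\theta_j|\le\delta/2$, write
\[
W_j(\wh\Omega_1-\theta\wh\Omega_2)W_j=\Delta(\theta)+F(\theta),\qquad
\Delta(\theta):=\diag\Big(\frac{\sigma_{i,2}(\theta_i-\theta)}{1+|i-j|}\Big)_{i\in[d]} .
\]
By \eqref{eq:weighted} and \eqref{eq:basic}, $\norm F\le(1+|\theta|)\mu\varepsilon\le3\mu^3\varepsilon=c\eta/2$. For $i\neq j$,
\[
|\theta_i-\theta|\ge\delta\big(|i-j|-\tfrac12\big)\ge\tfrac\delta4\big(1+|i-j|\big),
\]
so $|\Delta_{ii}|\ge c$ throughout the interval. At the two endpoints, $|\Delta_{jj}|\ge c$ as well.

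At each endpoint, $\Delta+sF$ is therefore invertible for all $s\in[0,1]$, and so $\det(\Delta+F)$ has the sign of $\det\Delta$. These two signs are opposite, because $\Delta_{jj}$ is the only entry that changes sign. Thus $\det(\wh\Omega_1-\theta\wh\Omega_2)$ has a root $\wh\theta_j$ in the open interval. The $d$ open intervals are disjoint, and this determinant is a nonzero polynomial of degree at most $d$, so it has no other roots.

Let $x$ be any unit null vector of $\Delta+F$ at $\theta=\wh\theta_j$. Then
\[
c\,\norm{x-x_je_j}\le\norm{\Delta x}=\norm{Fx}\le c\eta/2 .
\]
In particular $|x_j|\ge1/2$, so the null space is a line. The corresponding eigenvector $v_j:=W_jx/x_j$ has $j$-th coordinate $1$, and $\norm{v_j-e_j}\le\norm{x-x_je_j}/|x_j|\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By \eqref{eq:exact} and Lemma~\ref{lem:gap}, $\wh g_\rho=g$. By Lemma~\ref{lem:spaces}, $\wh\kappa_j=\kappa_j$ after relabelling, so the targets are correct. By \eqref{eq:exact} again, the $j$-th column of $\wh B$ spans $V_{\kappa_j}=\spn\{b_j\}$. Its scaling is well defined by \eqref{eq:sandwich}.
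\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Put $a:=\min(1,a_{\min})$. Condition \eqref{eq:window} reads $2\mu^3\eta\le\alpha\le a/(8\mu^2)$. In particular $\mu\eta<a/2$, so Lemma~\ref{lem:eig} applies. By Theorem~\ref{thm:dec} and \eqref{eq:basis}, $(DU)^T\wh\Sigma_\ell(DU)=\wh\Omega_\ell$. The eigenvectors computed by the estimator are therefore
\[
\wh t_j=\pm DUv_j/\norm{DUv_j},\qquad j\in[d].
\]
By our scaling, $D_{ii}^2$ is the sample second moment of $Z_i^{(0),2}$. By \eqref{eq:sandwich}, it lies in $[1/(2\mu),3\mu/2]$, so any two diagonal entries of $D$ have ratio at most $2\mu$. Also $1\le\norm{v_j}\le2$, so $\mu^{-1}\le\norm{Uv_j}\le2\mu$ by \eqref{eq:basic}. Consequently,
\[
\frac{|(Uv_j)_i|}{4\mu^2}\le|(\wh t_j)_i|\le2\mu^2|(Uv_j)_i|,\qquad\text{while}\qquad|(Uv_j)_i-U_{ij}|\le\mu\eta .
\]
If $U_{ij}=0$, then $|(\wh t_j)_i|\le2\mu^3\eta\le\alpha$. Otherwise $|U_{ij}|\ge a$, and $|(\wh t_j)_i|>a/(8\mu^2)\ge\alpha$. Thresholding thus returns the zero pattern of $U$ up to column order, and Lemma~\ref{lem:order} restores the order.
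\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the hypotheses of Theorems~\ref{thm:dec} and~\ref{thm:graph}; Lemma~\ref{lem:event} then gives the probability. We have $\psi\le L\chi$, $N\asymp n/K$ and $\tau\lesssim\log(pn)$. Assumption \ref{A3} says that, for a sufficiently large constant $C$,
\[
n\ge C\chi^2dr\log(pn)/(1-\rho^*)^3 .
\]
Since $K\lesssim\log d\le\min(d,\log(pn))$, we have $K(d+\tau)\lesssim d\log(pn)$, and \eqref{eq:N} follows. The same display gives $1-\rho\lesssim(1-\rho^*)/\sqrt{Cd}$. As $K\lesssim\sqrt d$, this yields $1-\rho<(1-\rho^*)/K$ for large $C$.

The left side of \eqref{eq:window} is at most a constant times
\[
\frac{\psi}{\delta}\sqrt{\frac{K\log(pn)}{n}}\le\psi\,\Gamma\sqrt{\frac{d^2\log(pn)}{n}}\lesssim R,
\]
for either definition of $R$. The right side is at least $a_{\min}/(8\mu^3)$, because $a_{\min}\le\norm U\le\mu$. So \eqref{eq:window} holds when $\alpha\asymp R$ and $a_{\min}\gtrsim R$.
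\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Give the nodes distinct binary words of length $\lceil\log_2d\rceil$, with all zeros for node $1$ and all ones for node $2$. For each position and each bit value, let one environment target the nodes having that value in that position. This design satisfies \ref{A1}. Let $B$ have orthonormal columns. Take independent samples with Gaussian noise, using $\sigma_{j,1}=1+(j-1)\delta$ and $\sigma_{j,2}=1$ for the untargeted nodes of every environment. These variances lie in $[1,2]$ and $\norm A\le1/2$, so $\mu,\psi,\chi,L$ are bounded.

Every environment $k\ge1$ sets $Z_1$ or $Z_2$ to zero, and so has the same law in both models. In the observational environment, let $s_1,s_2$ be the noise variances of nodes $1,2$ in a given regime. The two latent covariances have equal determinants, and under $1\to2$ we have $Z_1-wZ_2=(1-w^2)\nu_1-w\nu_2$. The Kullback--Leibler divergence per sample is therefore
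\[
\frac12\left(\frac{\E(Z_1-wZ_2)^2}{s_1}+\frac{\E Z_2^2}{s_2}-2\right)
=\frac12\left(w^4+w^2\frac{(s_1-s_2)^2}{s_1s_2}\right),
\]
with expectations taken under $1\to2$. Summing over both regimes, the total divergence satisfies
\[
\KL\le N\big(w^4+w^2\delta^2/2\big)\le\tfrac32Nw^2\delta^2 .
\]
By the Bretagnolle--Huber inequality \citep[Theorem~2.2]{tsybakov}, any test between two laws errs with probability at least $e^{-\KL}/4$ under one of them. Hence $\KL\ge\log(pn/4)$, which gives the claim.
\end{proof}

\end{document}
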